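# A sharp degree threshold for estimated wavelet variances in nonparametric regression experiments with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of a periodic Hölder($\alpha$) mean, $1/2<\alpha<1$, in Gaussian noise that is decorrelated by a known compactly supported Lipschitz wavelet. When the log variance of the noise coefficients is an unknown linear function of the level, Carter (2009) proved asymptotic equivalence to a two-stage experiment. Its first stage concerns only the variances, and its second stage, given the first, concerns only the mean. We replace the line by an unknown polynomial of degree $p$, bounded below by a fixed line with memory parameter $\beta\in(-1,0]$. The critical degree is
$$(3-2\sqrt2)\,\frac{4\alpha-1}{4\alpha+1+2\beta}\,\log_2 n,$$
with a transition window of width $(\log n)^{1/3}$. Below the window the equivalence holds. Inside or above it, the regression is not asymptotically equivalent to any two-stage experiment, Gaussian or not. Inside the window we express the exact limit of the Le Cam distance for the Gaussian construction through the eigenvalues of the Airy kernel. As an application, bounded analytic log variances admit a two-stage approximation if their domain of analyticity is wide, and none if it is thin.

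**AMS subject classifications:** Primary 62B15; secondary 62G08, 62G20, 60B20.

**Keywords and phrases:** asymptotic equivalence, asymptotic sufficiency, correlated errors, Meixner polynomials, Airy kernel.

## 1. Introduction

The nonparametric regression (NPR) experiment observes
$$Y_i=\mu(i/n)+\xi_i,\qquad i=1,\dots,n=2^J. \tag{1}$$
The mean belongs to the Hölder class $\mathcal M(M,\alpha)$ of Section 1.2. The errors are centered Gaussian, and the discrete wavelet transform of $n^{-1/2}\xi$ has independent coordinates. We index resolution level $j$ by its *depth* $\ell=J-1-j$, and give the constant term depth $J$. Depth $\ell<J$ has $N_\ell=2^{J-1-\ell}$ coefficients, and $N_J=1$. The noise variance at depth $\ell$ is $\sigma_\ell^2=e^{v(\ell)}/n$, where the *profile* $v$ is unknown.

Brown and Low (1996) approximated regression with independent errors by a continuous Gaussian experiment. Schmidt-Hieber (2014) and Dette and Kroll (2021) treated dependent errors with a known covariance, and Golubev, Nussbaum and Zhou (2010) treated an unknown spectrum with a known mean. When both mean and covariance are unknown, Carter (2007, 2009) proposed an approximation in two stages. In Theorem 2 of Carter (2009) the profile is a line. It is fitted by weighted least squares on the fine levels and extrapolated to the coarse ones. Inference on $\mu$ may then proceed as though the fitted variances were the true ones.

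We ask how many parameters this extrapolation can bear. Fix $\beta\in(-1,0]$ and $c\ge1$, put $v_0(\ell)=-\beta\ell\log2$, and for $p=p_n\ge1$ let
$$\mathcal V_p=\{\text{polynomials } v \text{ of degree}\le p:\ v(\ell)\ge v_0(\ell)-c\ \text{ for }\ell=0,\dots,J\}.$$
For $p=1$ and $\beta=0$ this contains Carter's profiles. Let $\mathcal F$ be the experiment (1), indexed by $(\mu,v)\in\mathcal M(M,\alpha)\times\mathcal V_p$. Set
$$\kappa=\frac{4\alpha-1}{4\alpha+1+2\beta}\in(0,1),\qquad \omega=3+2\sqrt2,\qquad s_n=\frac{\kappa J-\omega p}{\big((4+3\sqrt2)\kappa J\big)^{1/3}} .$$

The approximating experiment $\hat{\mathcal E}$ is defined as follows. Let $L=\lfloor\kappa J-J^{1/4}\rfloor$, and let $W_\ell\sim\mathcal N(v(\ell),2/N_\ell)$, $0\le\ell<L$, be independent. The first stage observes the polynomial $\hat v$ of degree at most $p$ that minimizes $\sum_{\ell<L}N_\ell(W_\ell-\hat v(\ell))^2$. If $p\ge L$, we take the minimizer of least degree. Given $\hat v$, the second stage observes
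$$dY(t)=\mu(t)\,dt+d\hat B(t). \tag{2}$$
The wavelet coefficients of $d\hat B$ are independent centered normals, with variance $e^{\hat v(\ell)}/n$ at depths $0\le\ell\le J$ and $e^{v_0(\ell)}/n$ at depths $\ell<0$.

Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues on $L^2(s,\infty)$ of the Airy kernel
$$A(x,y)=\int_0^\infty \mathrm{Ai}(x+t)\,\mathrm{Ai}(y+t)\,dt .$$
For a positive sequence $r=(r_i)$, let $\Psi(r)$ be the total variation distance between $\bigotimes_i\mathcal N(0,1)$ and $\bigotimes_i\mathcal N(0,r_i)$.

**Theorem 1.** *Let $1/2<\alpha<1$, and let the wavelet be compactly supported and Lipschitz. Then $\mathcal F$ and $\hat{\mathcal E}$ are asymptotically equivalent if and only if $s_n\to+\infty$. If $s_n\to s\in\mathbb R$, both deficiencies between them converge to*
$$D(s)=\Psi(r_1,r_2,\dots)\in(0,1),\qquad\text{where } r_i\ge1,\quad r_i+\frac1{r_i}=\frac{2-\lambda_i(s)}{1-\lambda_i(s)} .$$
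*If $s_n\to-\infty$, their Le Cam distance tends to $1$.*

No other estimator of the variances can repair the failure. Call an experiment *two-stage* if it observes a pair $(V,V')$ such that the law of $V$ depends only on $v$, and the conditional law of $V'$ given $V$ depends only on $\mu$. Thus $V$ is a cut in the sense of Barndorff-Nielsen (1978). Neither stage has to be Gaussian. Let $\mathcal F_0$ be the experiment that has the same parameters as $\mathcal F$ and observes $\xi$ alone.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $s_n\to s\in[-\infty,+\infty]$. The deficiency of $\mathcal F$ relative to $\mathcal F_0$ converges to*
$$D_0(s)=\Psi\Big(\frac1{1-\lambda_1(s)},\frac1{1-\lambda_2(s)},\dots\Big),$$
*where $D_0(+\infty)=0$, $D_0(-\infty)=1$, and $D_0(s)>0$ for finite $s$. Every sequence of two-stage experiments $\mathcal G$ satisfies*
$$\liminf_n\Delta(\mathcal F,\mathcal G)\ge D_0(s)/2 .$$
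*Hence, for any sequence of degrees, $\mathcal F$ is asymptotically equivalent to some two-stage experiment if and only if $s_n\to+\infty$.*

The threshold is the point where two depths meet. Beyond depth $\kappa J$, the mean can imitate a detectable change in the variance. Under the weights $2^{-\ell}$, a polynomial of degree $p$ can place its mass as deep as $\omega p$.

The first of these depths is the familiar one from nonparametric testing (Ingster and Suslina, 2003). A random mean that imitates noise was used for variance estimation by Wang, Brown, Cai and Levine (2008). The second depth is the edge of the Meixner ensemble, and we take its asymptotics from Johansson (2000). The two-stage construction is Carter's. What is new here is the reduction that makes this edge determine the Le Cam distance, together with the resulting threshold, exact limits and lower bound for all two-stage experiments.

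Section 2 reduces the problem to two linear normal experiments, and Sections 3 and 4 prove the theorems. Two supporting lemmas are proved in Sections 5 and 6. Section 7 treats analytic profiles.

### 1.1. Deficiency

Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The deficiency of $\mathcal P$ relative to $\mathcal Q$ is
$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_\vartheta\|KP_\vartheta-Q_\vartheta\|,$$
where $K$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies (Le Cam, 1986). Deficiency satisfies the triangle inequality. It cannot increase if we restrict the parameters, mix both experiments over the same priors, or adjoin the same independent experiment to both.

We use two bounds for normal distributions:
$$\|\mathcal N(m,\Sigma)-\mathcal N(m',\Sigma)\|\le|\Sigma^{-1/2}(m-m')|, \tag{3}$$
$$\Big\|\bigotimes_i\mathcal N(m_i,r_i)-\bigotimes_i\mathcal N(m_i,r_i')\Big\|^2\le1-\exp\Big(-\tfrac18\sum_i\log^2\frac{r_i}{r_i'}\Big). \tag{4}$$
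The second holds because the Hellinger affinity is $\prod_i\cosh(\frac12\log(r_i/r_i'))^{-1/2}$. Throughout, $|\cdot|$ is the Euclidean norm, $n$ is large, and constants $C$ and terms $o(1)$ are uniform in $(\mu,v)$.

### 1.2. Wavelet basis

We use the periodized orthonormal basis generated by a scaling function and wavelet that are compactly supported and Lipschitz. The class $\mathcal M=\mathcal M(M,\alpha)$ consists of the 1-periodic functions with $|\mu(t)-\mu(u)|\le M|t-u|^\alpha$. Let $\theta_\ell\in\mathbb R^{N_\ell}$ be the coefficients of $\mu$ at depth $\ell$. There are constants $c_0,C>0$ such that
$$\sup_{\ell<J}N_\ell^{\alpha+1/2}\|\theta_\ell\|_\infty\le c_0\ \Longrightarrow\ \mu\in\mathcal M\ \Longrightarrow\ \sup_{\ell<J}N_\ell^{\alpha+1/2}\|\theta_\ell\|_\infty\le C \tag{5}$$
(Daubechies, 1992, Section 9.2).

Each $n^{-1/2}\mu(i/n)$ is within $Cn^{-1/2-\alpha}$ of the corresponding scaling coefficient at level $J$, and $\sigma_\ell^2\ge e^{-c}/n$. By (3), at a cost of $Cn^{1/2-\alpha}$ we may suppose that $\mathcal F$ observes the independent vectors
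$$X_\ell\sim\mathcal N(\theta_\ell,\sigma_\ell^2\mathrm I),\qquad0\le\ell\le J. \tag{6}$$

Similarly, $\sum_{\ell<0}ne^{-v_0(\ell)}|\theta_\ell|^2\le Cn^{1-2\alpha}$. The negative depths in (2) can therefore be replaced by pure noise and discarded. From now on the second stage of $\hat{\mathcal E}$ is (6) with $\hat v$ in place of $v$.

### 1.3. Size of the mean relative to the errors

Put $L_1=\lceil\kappa J+J^{1/4}\rceil$ and $L_2=\lceil\kappa J+J^{1/2}\rceil$. Divide the depths into the fine depths $[0,L)$, the window $I=[L_1,L_2)$, and the remainder $H=[L,L_1)\cup[L_2,J]$.

With $a=2\alpha+\frac12+\beta>0$, the definition of $\kappa$ gives
$$ne^{-v_0(\ell)}N_\ell^{-2\alpha-1/2}=2^{2\alpha+1/2}\,2^{a(\ell-\kappa J)},\qquad0\le\ell<J. \tag{7}$$
Let $R_\ell=|\theta_\ell|/\sigma_\ell$. By (5) and (7), $R_\ell^2\le CN_\ell^{1/2}2^{a(\ell-\kappa J)}$ for $\ell<J$. Also $N_\ell\ge n^{1-\kappa-o(1)}$ for $\ell<L_2$. Thus, for some $\varepsilon>0$ and every degree $p$,
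$$\sum_{\ell<L}\frac{R_\ell^2}{\sqrt{N_\ell}}\to0,\qquad\sum_{\ell<L_2}\frac{1+R_\ell}{\sqrt{N_\ell}}\le n^{-\varepsilon}. \tag{8}$$

The lower bounds use random means with $\theta_\ell=0$ for $\ell<L_1$. Suppose that, for $L_1\le\ell<J$, every coordinate satisfies
$$\mathbb P(|\theta_{\ell k}|>t)\le2e^{-t^2/(2\tau_\ell^2)},\qquad\tau_\ell^2= \frac{CJe^{v_0(\ell)}}{n\sqrt{N_\ell}} . \tag{9}$$
With probability at least $1-2ne^{-J^2/2}$, all these coordinates are at most $J\tau_\ell$ in absolute value. By (7),
$$J^2\tau_\ell^2N_\ell^{2\alpha+1}\le CJ^32^{-aJ^{1/4}}\to0 .$$
So (5) shows that such a mean lies in $\mathcal M$ with probability tending to one.

## 2. Reduction to linear normal experiments

Carter (2009) splits the levels at a point where the means of the finer coefficients can be set to zero. Our split is deeper, and $R_\ell$ can be a power of $n$ for some $\ell<L$. We must therefore separate the information about the mean from that about the variance within a single level.

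**Lemma 1.** *Let $X\sim\mathcal N(t,\mathrm I)$ in $\mathbb R^N$, $N\ge2$, and let $\mathbb U_t$ be the law of $X/|X|$. The joint law of $X/|X|$ and $\log(|X|^2/N)$ is within $C(1+|t|)/\sqrt N$ in total variation of*
$$\mathbb U_t\otimes\mathcal N\big(\log(1+|t|^2/N),\,2/N\big).$$

Let $w_\ell=2^{J-2-\ell}$, which equals $N_\ell/2$ for $\ell<J$. Give the polynomials of degree at most $p$ the quadratic form $\|q\|_L^2=\sum_{\ell<L}w_\ell q(\ell)^2$. When $p<L$ this defines a Euclidean norm, in which $\hat v-v$ is a standard normal vector. Extrapolation into the window is the linear map
$$Tq=\big(\sqrt{w_\ell}\,q(\ell)\big)_{\ell\in I}.$$
Let $b_{1,n}\ge b_{2,n}\ge\cdots$ be its singular values, padded with zeros. Put $b_i^2=\lambda_i(s)/(1-\lambda_i(s))$, with $b_i=0$ if $s=+\infty$.

**Lemma 2.** *Suppose that $s_n\to s\in(-\infty,+\infty]$. Then $p<L$ eventually, and*
$$\sum_i|b_{i,n}^2-b_i^2|\to0, \tag{10}$$
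$$\max_{0\le\ell\le J}N_\ell\operatorname{Var}\hat v(\ell)\le C,\qquad\sum_{\ell\in H}N_\ell\operatorname{Var}\hat v(\ell)\to0. \tag{11}$$

The proofs are in Sections 5 and 6. Now define $e=e(\mu,v)\in\mathbb R^I$ by
$$e_\ell=\sqrt{w_\ell}\,\log(1+R_\ell^2/N_\ell).$$
Let $Z$ be standard normal in $\mathbb R^I$ and independent of $\hat v$. Consider three experiments.

- $\mathcal A$ observes $(\hat v,\ Tv+e+Z)$.
- $\mathcal B$ observes $(\hat v,\ e+Z)$.
- $\mathcal C$ observes, independently, a direction with law $\mathbb U_{\theta_\ell/\sigma_\ell}$ for each $\ell\in[0,L)\cup I$, and the vector $X_\ell$ of (6) for each $\ell\in H$.

**Lemma 3.** *If $s_n\to s\in(-\infty,+\infty]$, then $\Delta(\mathcal F,\mathcal A\otimes\mathcal C)\to0$ and $\Delta(\hat{\mathcal E},\mathcal B\otimes\mathcal C)\to0$.*

*Proof.* In both experiments, record each vector of depth $\ell\in[0,L)\cup I$ through its direction and $S_\ell=\log(n|X_\ell|^2/N_\ell)$. This transformation is invertible almost surely.

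In $\mathcal F$, Lemma 1 and (8) allow us to make the $S_\ell$ independent of the directions, with
$$S_\ell\sim\mathcal N\big(v(\ell)+\log(1+R_\ell^2/N_\ell),\ 1/w_\ell\big).$$
For $\ell<L$, deleting the logarithm from the mean costs $C\sum_{\ell<L}R_\ell^2/\sqrt{N_\ell}=o(1)$ by (3). Hence
$$\big\|\operatorname{law}(S_\ell)_{\ell<L}-\operatorname{law}(W_\ell)_{\ell<L}\big\|\to0. \tag{12}$$
This step uses only (8), so (12) holds for every sequence of degrees. The least squares fit $\hat v$ is sufficient for the $W_\ell$, and $(\sqrt{w_\ell}S_\ell)_{\ell\in I}$ has the law of $Tv+e+Z$. This proves the first claim.

In $\hat{\mathcal E}$, condition on $\hat v$ and put $\eta_\ell=\hat v(\ell)-v(\ell)$. By (4), restoring the true variances at the depths in $H$ has expected cost at most
$$\mathbb E\Big(\sum_{\ell\in H}N_\ell\eta_\ell^2\Big)^{1/2}\to0. \tag{13}$$
By (11) and Chebyshev's inequality, $|\eta_\ell|\le J/\sqrt{N_\ell}$ for all $\ell<L_2$, except with probability $O(1/J)$. On this event $\hat R_\ell=R_\ell e^{-\eta_\ell/2}$ is at most $2R_\ell$. Lemma 1 and (8) again make the directions independent of the $S_\ell$, now with
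$$S_\ell-\hat v(\ell)\sim\mathcal N\big(\log(1+\hat R_\ell^2/N_\ell),\ 1/w_\ell\big).$$
Using (3), we make three more replacements.

1. The law of each direction is changed to $\mathbb U_{\theta_\ell/\sigma_\ell}$, at cost $CR_\ell|\eta_\ell|\le CJR_\ell/\sqrt{N_\ell}$.
2. For $\ell\in I$, $\hat R_\ell$ is changed to $R_\ell$, at cost $CJR_\ell^2/N_\ell$.
3. For $\ell<L$, $\hat R_\ell$ is changed to zero, at cost $CR_\ell^2/\sqrt{N_\ell}$.

These costs sum to $o(1)$ by (8). The resulting conditional law does not depend on $\hat v$. The variables $S_\ell-\hat v(\ell)$, $\ell<L$, are now ancillary and independent of the rest. Discarding them leaves $\mathcal B\otimes\mathcal C$. ∎

## 3. Comparing the linear experiments

The comparison of linear normal experiments is classical; see Hansen and Torgersen (1974) and Torgersen (1991). Axelrod et al. (2022) give the exact value for proportional covariances. We include a proof of the version we need, which allows a bounded parameter set.

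**Lemma 4.** *Let $\mathcal P$ observe $\mathcal N(t,\operatorname{diag}(r))$ and $\mathcal Q$ observe $\mathcal N(t,\mathrm I)$, with $t\in\mathbb R^k$. Then*
$$\delta(\mathcal P,\mathcal Q)=\Psi(r_1\vee1,\dots,r_k\vee1).$$
*The deficiency over $|t|\le\rho$ tends to this value as $\rho\to\infty$, uniformly for $r$ in compact subsets of $(0,\infty)^k$.*

*Proof.* For the upper bound, add independent noise to the coordinates with $r_i<1$ and leave the others unchanged.

For the lower bound, set $t_i=0$ whenever $r_i\le1$. We may then assume that every $r_i>1$. The set $E$ on which the density of $\mathcal N(0,\mathrm I)$ exceeds that of $\mathcal N(0,\operatorname{diag}(r))$ is a centered ellipsoid. Its probabilities under these two laws differ by $\Psi(r)$.

Give $t$ the prior $\mathcal N(0,\rho\mathrm I)$, so that $\mathbb P(|t|>\rho)\le k/\rho$. The posterior in $\mathcal P$ is normal with covariance $\Gamma=\operatorname{diag}(r_i\rho/(r_i+\rho))$. A centered normal law gives a symmetric convex set at least as much mass as any translate of it (Anderson, 1955). Thus any randomization $X'$ of $\mathcal P$ has $\mathbb P(X'-t\in E)\le\mathcal N(0,\Gamma)(E)$. The deficiency over the ball is therefore at least
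$$\mathcal N(0,\mathrm I)(E)-\mathcal N(0,\Gamma)(E)-k/\rho .$$
By (4), this tends to $\Psi(r)$ with the stated uniformity. ∎

Let $q_i$ and $u_i$ be orthonormal singular vectors of $T$, so that $Tq_i=b_{i,n}u_i$. Regard $v$ and $e$ as free parameters, with coordinates $x_i$ and $y_i$ along these vectors. The $i$th pair of observations is
$$(x_i+Z_i,\ b_{i,n}x_i+y_i+Z_i')\ \text{ in }\mathcal A,\qquad(x_i+Z_i,\ y_i+Z_i')\ \text{ in }\mathcal B, \tag{14}$$
with independent standard normal errors. In all remaining directions the two experiments agree.

In $\mathcal A$, subtract $b_{i,n}$ times the first observation from the second. The mean becomes $(x_i,y_i)$ and the covariance becomes
$$\begin{pmatrix}1&-b_{i,n}\\-b_{i,n}&1+b_{i,n}^2\end{pmatrix}.$$
Its eigenvalues are $r_{i,n}\ge1$ and $1/r_{i,n}$, where $r_{i,n}+1/r_{i,n}=2+b_{i,n}^2$. Since the eigenvalues come in reciprocal pairs, Lemma 4 gives the same value $\Psi((r_{i,n})_i)$ for both deficiencies.

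The function $\log r=2\operatorname{arsinh}(b/2)$ is 1-Lipschitz in $b$, and $(b_{i,n}-b_i)^2\le|b_{i,n}^2-b_i^2|$. It follows from (4) and (10) that
$$\Psi\big((r_{i,n})_i\big)\to D(s), \tag{15}$$
where $D(+\infty)=0$.

### 3.1. Priors that hide the directions

To obtain matching lower bounds we must make $\mathcal C$ uninformative. Let $s$ be finite, and fix $k$ and $\rho$. For $(x,y)\in\mathbb R^{2k}$ of norm at most $\rho$, set
$$v=v_0+\sum_{i\le k}x_iq_i,\qquad e=J\mathbf 1+\sum_{i\le k}y_iu_i. \tag{16}$$
Both $p$ and the size of $I$ tend to infinity, so these singular vectors exist for large $n$.

By Cauchy–Schwarz, $(v(\ell)-v_0(\ell))^2\le\rho^2\operatorname{Var}\hat v(\ell)$. By (11), this tends to zero uniformly over $0\le\ell\le J$. Thus $v\in\mathcal V_p$. Also $0\le e_\ell\le2J$.

Set $\theta_\ell=0$ for $\ell\notin I$. For $\ell\in I$, draw the $\theta_\ell$ independently and uniformly from spheres of radius $\sigma_\ell R_\ell$, where
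$$R_\ell^2=N_\ell\big(\exp(e_\ell/\sqrt{w_\ell})-1\big)\le CJ\sqrt{N_\ell}.$$
Then $e(\mu,v)$ is exactly the vector in (16). A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $t$ in absolute value with probability at most $2e^{-Nt^2/2}$. So (9) holds, and $\mu\in\mathcal M$ with probability $1-o(1)$, uniformly in $(x,y)$. Mixing over these priors therefore increases a deficiency by at most $o(1)$.

The mixing leaves the laws in $\mathcal A$ and $\mathcal B$ unchanged. In $\mathcal C$, the directions become independent and uniform, and the vectors $X_\ell$, $\ell\in H$, have mean zero. By (13), these vectors can be generated from $\hat v$ with error $o(1)$, jointly with the other observations. We conclude:

> **(P)** After mixing, $\mathcal A\otimes\mathcal C$ and $\mathcal B\otimes\mathcal C$ are within Le Cam distance $o(1)$ of $\mathcal A$ and $\mathcal B$ restricted to (16). Up to known shifts and ancillary coordinates, these are the first $k$ pairs in (14).

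### 3.2. Proof of Theorem 1 when $s>-\infty$

Lemma 3 and (15) show that both deficiencies between $\mathcal F$ and $\hat{\mathcal E}$ are at most $D(s)+o(1)$. This settles $s=+\infty$.

For finite $s$, Lemma 3 and (P) bound each deficiency from below, up to $o(1)$, by the corresponding deficiency for the first $k$ pairs in (14) over a ball of radius $\rho$. Let $n\to\infty$ and then $\rho\to\infty$. By (10) and Lemma 4, each lower limit is at least $\Psi(r_1,\dots,r_k)$.

Finally, $\sum_i\log^2r_i\le\sum_ib_i^2<\infty$. By (4), $\Psi(r_1,\dots,r_k)\to D(s)$ as $k\to\infty$, and $D(s)<1$. Since $\lambda_1(s)>0$, we also have $D(s)>0$. ∎

## 4. Removing the mean

Let $\mathcal G$ be any two-stage experiment. Starting from $\mathcal F$, randomize to $\mathcal G$ and keep only $V$. Draw a new $V'$ from its conditional law for $\mu=0$, and randomize back to $\mathcal F$. The result approximates the regression data at $(0,v)$, which is $\xi$. Hence
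$$\delta(\mathcal F,\mathcal F_0)\le\delta(\mathcal F,\mathcal G)+\delta(\mathcal G,\mathcal F)\le2\Delta(\mathcal F,\mathcal G). \tag{17}$$
For $\mathcal G=\hat{\mathcal E}$, (12) produces the first stage with error $o(1)$ for every sequence of degrees. The same construction then gives
$$\delta(\mathcal F,\mathcal F_0)\le\delta(\hat{\mathcal E},\mathcal F)+o(1). \tag{18}$$

### 4.1. Proof of Theorem 2

First let $s>-\infty$. Apply Lemma 3 at $\mu=0$ and remove $\mathcal C$ as in Section 3.1. This shows that $\mathcal F_0$ is asymptotically equivalent to the experiment $\mathcal A_0$ that observes $(\hat v,Tv+Z)$. By sufficiency, $\mathcal A_0$ observes each coordinate $x_i$ with variance $1/(1+b_{i,n}^2)$. The statistic $\hat v$ alone observes it with variance 1. Since $\mathcal F$ can produce $\hat v$, Lemma 4, (4) and (10) give
$$\delta(\mathcal F,\mathcal F_0)\le\Psi\big((1+b_{i,n}^2)_i\big)+o(1)\to D_0(s).$$

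For the lower bound at finite $s$, use (16) with $y_i=-b_{i,n}x_i$. Then $Tv+e$ does not depend on $x$. By (P), the mixed regression experiment reduces to $(x_i+Z_i)_{i\le k}$. Mixing over $\mu$ has no effect on $\mathcal F_0$. Lemma 4, with $n\to\infty$ and then $\rho\to\infty$, gives
$$\liminf_n\delta(\mathcal F,\mathcal F_0)\ge\Psi(1+b_1^2,\dots,1+b_k^2)>0 .$$
The right side tends to $D_0(s)$ as $k\to\infty$.

Now let $s_n\to-\infty$. For any finite $s'$, choose degrees $p'$ whose values $s_n'$ converge to $s'$. This is possible because changing $p$ by one changes $s_n$ by $O(J^{-1/3})$. Eventually $\mathcal V_{p'}\subset\mathcal V_p$, so $\liminf_n\delta(\mathcal F,\mathcal F_0)\ge D_0(s')$. As $s'\to-\infty$, we have $\lambda_1(s')\to1$ (see Section 6), and hence $D_0(s')\to1$.

The bound for two-stage experiments follows from (17). If $s_n$ does not tend to $+\infty$, it has a subsequence with a limit in $[-\infty,\infty)$. Along that subsequence, every two-stage experiment stays away from $\mathcal F$. If $s_n\to+\infty$, Section 3.2 shows that $\hat{\mathcal E}$ is an equivalent two-stage experiment. ∎

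### 4.2. Completing the proof of Theorem 1

If $s_n\to-\infty$, then (18) and Theorem 2 give $\delta(\hat{\mathcal E},\mathcal F)\to1$. The necessity of $s_n\to+\infty$ is a special case of Theorem 2. ∎

## 5. Separating length from direction

We prove Lemma 1. After a rotation, $t=(R,0,\dots,0)$ with $R=|t|$. Write $X=(X_1,\chi U)$, where $X_1\sim\mathcal N(R,1)$, $\chi^2$ is chi-squared with $N-1$ degrees of freedom, and $U$ is a uniform unit vector. These three are independent. Put $h=\chi/\sqrt N$ and $\zeta=X_1/h$. The direction of $X$ is a function of $(\zeta,U)$, and
$$\log(|X|^2/N)=\log h^2+\log(1+\zeta^2/N). \tag{19}$$

Given $h$, the distance from the law of $\zeta$ to $\mathcal N(R,1)$ is
$$\|\mathcal N(R,1)-\mathcal N(hR,h^2)\|\le C(1+R)|h-1|.$$
This follows from (3) and (4) if $|h-1|\le1/2$, and is trivial otherwise. Moreover, $\mathbb E|h-1|\le\mathbb E|h^2-1|\le C/\sqrt N$. At cost $C(1+R)/\sqrt N$, we may thus take $\zeta\sim\mathcal N(R,1)$ independent of $(h,U)$.

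Next we use the normal approximation to a log-gamma variable, as in Carter (2007). The Kullback–Leibler divergence of $\mathcal N(0,1/m)$ from the logarithm of a gamma variable with shape $m$ and mean 1 is
$$\log\Gamma(m)-m\log m+me^{1/(2m)}-\tfrac12\log(2\pi e/m).$$
By Stirling's formula this is $O(1/m)$. Take $m=(N-1)/2$. Pinsker's inequality, (3) and (4) then let us replace $\log h^2$ by an independent $\mathcal N(0,2/N)$ variable, at cost $C/\sqrt N$.

Finally, replace $\zeta^2$ by $R^2$ in (19), leaving the direction unchanged. Applying (3) conditionally on $\zeta$ bounds the cost by
$$CN^{-1/2}\,\mathbb E|\zeta^2-R^2|\le C(1+R)/\sqrt N .$$
The law is now a product with the required second factor. Taking marginals in the bounds already obtained shows that its first factor is within $C(1+R)/\sqrt N$ of $\mathbb U_t$. ∎

## 6. Bounds from the Meixner kernel

We prove Lemma 2. Let $d=p+1$, and let $m_0,m_1,\dots$ be the orthonormal polynomials for the norm $\|q\|_*^2=\sum_{\ell\ge0}w_\ell q(\ell)^2$. The projection kernel
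$$K_d(\ell,\ell')=\sqrt{w_\ell w_{\ell'}}\sum_{k<d}m_k(\ell)m_k(\ell')$$
does not depend on the normalization of the weights. It is the Meixner kernel for the geometric weight $2^{-\ell}$.

We use Johansson (2000, Lemmas 3.1 and 3.2), with $q=1/2$ and $\gamma=1$ in his notation. Put $\nu_d=(\sqrt2\,\omega^2d)^{1/3}$ and $z_\ell=(\ell-\omega d)/\nu_d$. As $d\to\infty$,
$$\nu_dK_d(\ell,\ell')-A(z_\ell,z_{\ell'})\to0 \tag{20}$$
uniformly for $z_\ell,z_{\ell'}$ in bounded sets, and
$$\lim_{z\to\infty}\ \limsup_{d\to\infty}\sum_{\ell:\,z_\ell>z}K_d(\ell,\ell)=0. \tag{21}$$

We also need standard facts about the Airy kernel (Tracy and Widom, 1994). On $L^2(s,\infty)$ it is nonnegative and trace class, with $0<\lambda_1(s)<1$. On $L^2(\mathbb R)$ it is an orthogonal projection, so $\lambda_1(s)\to1$ as $s\to-\infty$.

Let $\lambda_{1,n}\ge\lambda_{2,n}\ge\cdots$ be the eigenvalues of $K_d$ restricted to $\ell,\ell'\ge L$. Apart from zeros, they are the eigenvalues of the form $\sum_{\ell\ge L}w_\ell q(\ell)^2$ relative to $\|q\|_*^2$, on polynomials of degree at most $p$. We claim that
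$$\sum_i|\lambda_{i,n}-\lambda_i(s)|\to0,\qquad\sum_{\ell\ge L,\ \ell\notin I}K_d(\ell,\ell)\to0, \tag{22}$$
with the convention $\lambda_i(+\infty)=0$.

Suppose first that $s$ is finite. Then $\omega d\sim\kappa J$ and $\nu_d\sim((4+3\sqrt2)\kappa J)^{1/3}$. Hence $z_L\to s$, $z_{L_1}\to s$ and $z_{L_2}\to\infty$. Define a kernel $\tilde K$ on $\mathbb R^2$ that equals $\nu_dK_d(\ell,\ell')$ on $[z_\ell,z_{\ell+1})\times[z_{\ell'},z_{\ell'+1})$ for $\ell,\ell'\ge L$, and zero elsewhere. Its nonzero eigenvalues are the nonzero $\lambda_{i,n}$.

By (20), $\tilde K$ converges almost everywhere to $A$ restricted to $(s,\infty)^2$. By (20) and (21), the diagonals converge in $L^1$. This gives the second part of (22), as well as convergence of the traces. Since $\tilde K(x,y)^2\le\tilde K(x,x)\tilde K(y,y)$, generalized dominated convergence gives convergence in Hilbert–Schmidt norm. Each eigenvalue therefore converges. Scheffé's lemma and the convergence of the traces give the first part of (22).

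If $s=+\infty$, compare with larger degrees for which $s_n'\to s'\in\mathbb R$. Because $K_d(\ell,\ell)$ increases with $d$,
$$\limsup_n\sum_{\ell\ge L}K_d(\ell,\ell)\le\int_{s'}^\infty A(x,x)\,dx .$$
Letting $s'\to\infty$ proves (22) in this case too.

Now $\|q\|_L^2\ge(1-\lambda_{1,n})\|q\|_*^2$, and $1-\lambda_{1,n}$ is bounded away from zero. So $\|\cdot\|_L$ is a norm, which means that $p<L$. Furthermore,
$$w_\ell\operatorname{Var}\hat v(\ell)=\sup_{q\ne0}\frac{w_\ell q(\ell)^2}{\|q\|_L^2}\le\frac{K_d(\ell,\ell)}{1-\lambda_{1,n}}. \tag{23}$$
Since $K_d(\ell,\ell)\le1$ and $N_\ell\le4w_\ell$ for $\ell\le J$, (22) and (23) imply (11).

If $T$ had a row for every $\ell\ge L$, its squared singular values would be exactly $\lambda_{i,n}/(1-\lambda_{i,n})$. These converge to $(b_i^2)$ in $\ell^1$ by (22). Deleting the rows outside $I$ cannot increase any singular value. By (22) and (23), it reduces the sum of their squares by $o(1)$. This proves (10). ∎

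### 6.1. Remarks on the transition

The product $\prod_i(1-\lambda_{i,n})$ is the ratio of the Gram determinants of $\|\cdot\|_L$ and $\|\cdot\|_*$. It measures the efficiency of fitting the profile on the fine depths alone. By (22) it converges to $\prod_i(1-\lambda_i(s))$, which is the Tracy–Widom distribution function $F_2(s)$.

The large parameter in these limits is $\log n$, and we make no claim about their accuracy at moderate sample sizes. The Lipschitz assumption enters through the first implication in (5). Our lower bounds therefore do not cover the Haar basis with this class of means.

## 7. Analytic variance profiles

A degree of order $\log n$ is what is needed to approximate an analytic function to within a power of $n$. Demanet and Townsend (2019) use the same balance in deterministic extrapolation. It lets us pass from polynomials to nonparametric classes of profiles.

For $h>0$, let $\mathcal W_h$ consist of the profiles $v(\ell)=v_0(\ell)+g(\ell/J)$, where $g$ is real on $[0,1]$, and is analytic and bounded by 1 in modulus on $\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<h\}$.

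**Corollary 1.** *Under the assumptions of Theorem 1, index the experiments by $\mathcal M\times\mathcal W_h$.*

*(a) If $h>2^{\omega/(2\kappa)}$, then $\Delta(\mathcal F,\hat{\mathcal E})\to0$ for a suitable degree $p$ of order $J$.*

*(b) There is $h_0=h_0(\alpha,\beta)>0$ such that, for $h\le h_0$, every sequence of two-stage experiments has $\liminf_n\Delta(\mathcal F,\mathcal G)\ge1/4$.*

*Proof.* (a) Choose $c_1$ with $1/(2\log_2h)<c_1<\kappa/\omega$, and put $p=\lceil c_1J\rceil$. Then $s_n\to+\infty$. Since $h>2$, Cauchy's estimate shows that $g$ is within $h^{-p}=o(n^{-1/2})$ on $[0,1]$ of its Taylor polynomial of degree $p$ at zero. By (3) and (4), replacing $g$ by this polynomial changes the laws in both experiments by $o(1)$. The new profile lies in $\mathcal V_p$ with $c=2$, so Theorem 1 applies.

(b) Put $x_0=(1+\kappa)/2$ and
$$g(z)=J\exp\Big(J\Big[\frac{(z-1)\log2}{2}-(z-x_0)^2\Big]\Big).$$
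The bracket is strictly negative on $[0,1]$. Hence $g\to0$ uniformly on a fixed complex neighborhood of $[0,1]$, whose radius we take as $h_0$. For $q(\ell)=g(\ell/J)$, both $v_0$ and $v_0+q$ eventually lie in $\mathcal W_h$. We have
$$w_\ell q(\ell)^2=\tfrac14J^2\exp\big(-2J(\ell/J-x_0)^2\big). \tag{24}$$

Let $P_{\mu,v}$ denote the law of (6). At the integer nearest $x_0J$, the quantity (24) tends to infinity. Chebyshev's inequality for $|X_\ell|^2$ at this depth gives $\|P_{0,v_0}-P_{0,v_0+q}\|\to1$.

Now keep the profile $v_0$, set $\theta_\ell=0$ for $\ell<L_1$, and draw independently
$$\theta_\ell\sim\mathcal N\big(0,\ \sigma_\ell^2(e^{q(\ell)}-1)\mathrm I\big),\qquad L_1\le\ell\le J.$$
By (24), this prior satisfies (9). The mixture of the $P_{\mu,v_0}$ agrees with $P_{0,v_0+q}$ at all depths $\ell\ge L_1$. The sum of (24) over $\ell<L_1$ tends to zero, so by (4) the two full laws are within $o(1)$.

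A kernel that removes the mean with error $\delta$ must send this mixture to within $\delta+o(1)$ of $P_{0,v_0}$. It must also send $P_{0,v_0+q}$ to within $\delta$ of itself. Hence $2\delta\ge1-o(1)$, and (17) completes the proof. ∎

We have not determined the critical value of $h$ between the two bounds.
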